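# BOUNDARY REGULARITY AND CONVERGENCE RATES OF GIBBS SAMPLERS FOR UNIFORM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $R\subseteq\mathbf R^d$, $d\ge2$, be a bounded open connected region of diameter $D$. Suppose that, at some scale $r$, its boundary is a Lipschitz graph with constant at most $1/\sqrt{d-1}$. We prove that the random-scan Gibbs sampler for the uniform distribution on $R$ is then uniformly ergodic, and mixes from every starting point in $O_d((D/r)^{2d-1})$ steps. Neither the Lipschitz constant nor the exponent can be improved. For $d\ge3$, the deterministic scan need not be uniformly ergodic even when the boundary is $C^\infty$. For $\alpha$-Hölder boundaries, $0<\alpha<1$, we find the exact worst-case polynomial exponent of convergence of the random scan from almost every starting point.

**1. Introduction.** This paper studies how much boundary regularity a Gibbs sampler needs in order to converge quickly to the uniform distribution on a bounded region $R\subseteq\mathbf R^d$. The main theorem of Roberts and Rosenthal (1998), their Theorem 7, says that the random-scan sampler is uniformly ergodic if $\partial R$ is $C^2$, or if $R$ satisfies an interior ball condition. Its proof uses compactness and gives no rate. We shall lower the smoothness requirement to an exact Lipschitz threshold, and obtain a rate of optimal order for each fixed dimension.

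Some regularity is necessary. Bélisle (1997) showed that convergence can be arbitrarily slow, and Roberts and Rosenthal (1998) showed that one planar cusp can destroy geometric ergodicity. For polynomial rates in that example, see Jarner and Roberts (2007) and the preprint arXiv:2612.42881. We shall find the worst possible exponent over all Hölder regions, in every dimension.

Most later work concerns convex regions, for which the bounds are polynomial in $d$ but depend on the initial distribution; see Narayanan and Srivastava (2022), Laddha and Vempala (2023), Narayanan, Rajaraman and Srivastava (2025) and Kook and Vempala (2026). The proof of Proposition 2.2 of the last paper needs only a bounded right inverse of the divergence, so it yields a spectral gap on every bounded Lipschitz region. We therefore regard geometric ergodicity for such regions as known. That argument does not give uniform ergodicity, and it does not apply when there is no gap. Closer to our setting, Diaconis, Lebeau and Michel (2012) obtained bounds for a local Metropolis walk on convex polytopes whose boundary can be left along the permitted directions. None of our results assumes convexity, and we do not optimize the dependence of constants on $d$.

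We now fix notation. Throughout, $d\ge2$, and a *region* $R\subseteq \mathbf R^d$ is bounded, open and connected. Write $D$ for its diameter, $\lambda$ for Lebesgue measure, $\pi$ for the uniform distribution on $R$, and $\delta(x)=\operatorname{dist}(x,R^C)$. The open Euclidean ball is $B(x,r)$, and $\Pi_i$ is the orthogonal projection along the coordinate vector $e_i$. Let $P_i(x,\cdot)$ be the uniform distribution on $R\cap(x+\mathbf Re_i)$, a set which need not be an interval. The *random-scan* and *deterministic-scan* samplers are
$$P=\frac1d\sum_{i=1}^dP_i,\qquad P_{DS}=P_1P_2\cdots P_d .$$
Put $\Delta_n(x)=\|P^n(x,\cdot)-\pi\|_{TV}=\sup_A|P^n(x,A)-\pi(A)|$. *Uniform ergodicity* means that $\sup_x\Delta_n(x)$ decays geometrically.

Each $P_i$ is an orthogonal projection of $L^2(\pi)$, so $0\le P\le I$. For bounded Borel $f$, put $q_f=\sum_i(f-P_if)^2$. The Dirichlet form is
$$\mathscr E(f)=\langle f,(I-P)f\rangle=\frac1{d\,\lambda(R)}\int_Rq_f\,d\lambda=\frac12\iint(f(x)-f(z))^2P(x,dz)\,\pi(dx).\tag{1}$$
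We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $f_Q$ for the average of $f$ over a set $Q$.

Given a unit vector $u$, let $x'=x-(x\cdot u)u$. We call $R$ *$(\alpha,L,r)$-regular* if each $p\in\partial R$ has a *chart*: a unit vector $u$ and a function $\varphi:u^\perp\to\mathbf R$ with $|\varphi(y)-\varphi(z)|\le L|y-z|^\alpha$, such that
$$R\cap B(p,r)=\{x\in B(p,r);\ h(x)>0\},\qquad h(x)=x\cdot u-\varphi(x').$$
We call $R$ *$\alpha$-Hölder* if this holds for some $L$ and $r$. If $\partial R$ is a $C^1$ hypersurface, then $R$ lies on one side of it by the Jordan–Brouwer theorem. In that case, for every $L>0$ there is $r>0$ such that $R$ is $(1,L,r)$-regular.

Set $L_d=1/\sqrt{d-1}$. In Section 2 we prove that
$$\sup_{x\in R}\Delta_n(x)\le2\exp\{-c_d\,n\,(r/D)^{2d-1}\}$$
for $(1,L_d,r)$-regular regions, and also under an interior ball condition of radius $r$. We show that $L_d$ and $2d-1$ are optimal. We also settle, negatively for $d\ge3$, the deterministic-scan case that Roberts and Rosenthal left open in the remark after their Lemma 6. In Section 3 we prove that, for $\alpha$-Hölder regions with $0<\alpha<1$,
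$$\int\Delta_n\,d\pi=O(n^{-\gamma}),\qquad\gamma=\frac{\alpha+1/(d-1)}{2(1-\alpha)},\tag{2}$$
and that $\gamma$ is optimal for every $\alpha$ and $d$.

**2. Uniform ergodicity.** Up to and including Theorem 4, we assume that $R$ satisfies one of the following conditions.

(L) $R$ is $(1,L_d,r)$-regular.

(B) Every point of $R$ lies in the closure of an open ball of radius $r$ contained in $R$.

Either condition implies $D\ge r$. We write $R_t=\{x;\ \delta(x)\ge t\}$, and record one consequence of each condition.

Under (L), the height function $h$ of the chart at $p$ is $\sqrt2$-Lipschitz, and
$$\delta(x)\le h(x)\le\sqrt2\,\delta(x),\qquad x\in R\cap B(p,r/2).\tag{3}$$
Indeed, the closed ball of radius $\delta(x)$ about $x$ lies in $B(p,r)$. The function $h$ is positive in its interior, vanishes somewhere on its boundary, and vanishes at $x-h(x)u$.

Under (B), each $x\in R$ has a signed coordinate vector $e(x)$ such that
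$$\delta(x+te(x))\ge t/(2\sqrt d),\qquad0\le t\le t_0:=r/(2\sqrt d).\tag{4}$$
To see this, let $y$ be the centre of the ball in (B), let $m=|y-x|\le r$, and choose $e(x)$ with $e(x)\cdot(y-x)\ge m/\sqrt d$. Then $|x+te(x)-y|^2\le m^2-2mt/\sqrt d+t^2$. This bound is convex in $m$, and is at most $(r-t/(2\sqrt d))^2$ at both $m=0$ and $m=r$.

Our first lemma moves the chain away from the boundary. At the critical constant $L_d$, a single move may only slide along the boundary, so we use a long move followed by a shorter one. Moves of decreasing lengths are used similarly for polytopes by Diaconis, Lebeau and Michel (2012).

LEMMA 1. *There is $c_0\in(0,1/20]$, depending only on $d$, such that each $x\in R$ has an open axis-parallel box $J_x\subseteq B(x,r/50)\cap R_{c_0r}$, with all sides at least $c_0r$, for which*
$$P^d(x,A)\ge(dD)^{-d}\lambda(A\cap J_x)\qquad\text{for all Borel }A.$$

PROOF. A prescribed order of the $d$ coordinates has probability $d^{-d}$, and each update has density at least $1/D$ on its section. It therefore suffices to find a box whose points can all be reached by changing the coordinates in one fixed order, with every intermediate state in $R$.

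Under (B), put $t=r/(100\sqrt d)$, take the cube with centre $x+te(x)$ and side $t/(4d)$, and move first in the direction $e(x)$. This works by (4). Under (L) with $\delta(x)>r/10$, take the cube inscribed in $B(x,r/50)$.

In the remaining case, use the chart at a boundary point nearest to $x$. After reflecting and permuting coordinates, $u_1\ge\dots\ge u_d\ge0$. Put $\Phi(v)=v\cdot u-|v|/\sqrt d$. By Cauchy–Schwarz, $\sqrt d\,|v|\ge v\cdot u+\sqrt{d-1}\,|v'|$, so $\Phi(v)\le(1-1/d)(v\cdot u-L_d|v'|)$. Hence
$$h(x+v)\ge h(x)+\Phi(v)\qquad\text{whenever }\Phi(v)\ge0.$$
The numbers $u_1-1/\sqrt d$ and $u_2$ are nonnegative and cannot both vanish. By compactness, their sum is at least some $\theta=\theta(d)\in(0,1)$. If $0\le t_2\le\theta t_1$, then $|t_1e_1+t_2e_2|\le t_1+\theta t_2/2$, and so
$$\Phi(t_1e_1+t_2e_2)\ge(u_1-1/\sqrt d)t_1+u_2t_2-\theta t_2/2\ge\theta t_2/2 .$$
With $a=r/200$, let $J_x$ consist of the points $x+\sum_jt_je_j$ with
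$$a<t_1<2a,\qquad\theta a/2<t_2<\theta a,\qquad|t_j|<\theta^2a/(16d)\quad(j\ge3).$$
Update in the order $1,\dots,d$. All the states lie within $4a=r/50$ of $x$. The height is positive after the first move, at least $\theta^2a/4$ after the second, and at least $\theta^2a/8$ thereafter. Now apply (3). □

LEMMA 2. *There is $c_1\in(0,c_0]$, depending only on $d$, such that any two points of $R_{c_0r}$ are linked by a finite sequence of paths in $R_{c_1r}$ and axis-parallel jumps between points of $R_{c_1r}$.*

PROOF. Assume (L), and first let $x,z\in R_{c_0r}$ satisfy $|x-z|\le r/20$. If $\delta(x)>r/10$, use the segment from $x$ to $z$. Otherwise take the chart at a boundary point $p$ nearest to $x$, and use the polygonal path through $x$, $x+ru/4$, $z+ru/4$ and $z$. It lies in $B(p,r/2)$. We have $h\ge c_0r$ on its outer segments, and $h\ge r/4-\sqrt2r/20>r/8$ on its middle one. By (3), it lies in $R_{c_0r/2}$.

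For general $x,z\in R_{c_0r}$, connectedness gives points $x=x_0,\dots,x_m=z$ of $R$ with consecutive distances at most $r/100$. Replace each intermediate $x_j$ by a point of $J_{x_j}$. Consecutive distances are now at most $r/20$, so the first case applies.

Assume (B), and put $\hat x=x+t_0e(x)$, so that $\delta(\hat x)\ge r/(4d)$. Let $x,z\in R$ with $|x-z|\le r/(16d)$, and put $w=z+re(z)/(16d)$. Travel along the segment from $\hat z$ to $w$, on which $\delta\ge r/(32d^{3/2})$ by (4). Then jump to $w+t_0e(x)$, which is within $r/(8d)$ of $\hat x$, and travel straight to $\hat x$. By connectedness, all the points $\hat x$ are linked. Finally, if $x\in R_{c_0r}$, then on the segment from $x$ to $\hat x$,
$$\delta(x+te(x))\ge\max\{c_0r-t,\ t/(2\sqrt d)\}\ge c_0r/(4\sqrt d).\qquad\square$$

Put $\varepsilon=c_1r/(4\sqrt d)$. A *cell* is a closed cube of the grid $\varepsilon\mathbf Z^d$ which is contained in $R$. A cell is *deep* if it meets $R_{c_0r}$. The next lemma is a path bound in the manner of Diaconis and Stroock (1991). Its point is that the length of a path is limited by the number of rows of the grid, which can be much smaller than the number of cells.

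LEMMA 3. *For deep cells $Q,Q'$ and bounded $f$,*
$$(f_Q-f_{Q'})^2\le T\,\mathscr E(f),\qquad T=8d^2(D/\varepsilon)^{2d-1}.$$

PROOF. Call two cells adjacent if they lie in a common row, that is, if they differ by a translation along one axis. Every grid cube meeting $R_{c_1r}$ is a cell, and the grid cubes containing a given point are connected through common faces. So Lemma 2 gives a path of adjacent cells from $Q$ to $Q'$. Take a shortest one, $Q_0,\dots,Q_\ell$. No two of its edges lie in the same row, since otherwise it could be shortened. Each $\Pi_iR$ has $(d-1)$-dimensional measure at most $D^{d-1}$, so $\ell\le d(D/\varepsilon)^{d-1}$.

If $Q_j$ and $Q_{j+1}$ lie in a row parallel to $e_i$, then $P_if$ has the same average on both. Hence $|f_{Q_j}-f_{Q_{j+1}}|\le(q_f)_{Q_j}^{1/2}+(q_f)_{Q_{j+1}}^{1/2}$. Summing and using Cauchy–Schwarz,
$$(f_Q-f_{Q'})^2\le4(\ell+1)\,\varepsilon^{-d}\int_Rq_f\,d\lambda .$$
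The lemma follows from (1) and $\lambda(R)\le D^d$. □

These lemmas give our main theorem.

THEOREM 4. *Let $R\subseteq\mathbf R^d$ be a region of diameter $D$ satisfying* (L) *or* (B). *Then the random-scan Gibbs sampler is uniformly ergodic, and*
$$\sup_{x\in R}\Delta_n(x)\le2\exp\{-c_d\,n\,(r/D)^{2d-1}\},\qquad n\ge0,$$
*where $c_d>0$ depends only on $d$. In particular, it is uniformly ergodic whenever $\partial R$ is a $C^1$ hypersurface.*

PROOF. Each $J_x$ contains a deep cell. So, with $\beta=(\varepsilon/(dD))^d$, each $P^d(x,\cdot)$ dominates $\beta$ times the uniform distribution on some deep cell.

Let $0\le f\le1$, and put $\omega_n=\sup P^nf-\inf P^nf$. By the spectral theorem,
$$\mathscr E(P^nf)\le\max_{0\le t\le1}t^{2n}(1-t)\le1/(2n).$$
By Lemma 3, the averages of $P^nf$ over any two deep cells differ by at most $\sqrt{T/(2n)}$. Comparing $P^d(P^nf)$ at two starting points therefore gives
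$$\omega_{n+d}\le(1-\beta)\,\omega_n+\beta\sqrt{T/(2n)} .$$
The square root is at most $1/4$ once $n\ge8T$. Thus, for $n_1=\lceil8T\rceil+d\lceil2/\beta\rceil$, we have $\omega_{n_1}\le e^{-2}+1/4<1/2$.

So $P^{n_1}$ at least halves the oscillation of every bounded function, and $\Delta_n(x)\le2^{-\lfloor n/n_1\rfloor}$ for all $x$. Since $n_1\le C_d(D/r)^{2d-1}$, the theorem follows. □

REMARK. Both cases of Theorem 7 of Roberts and Rosenthal (1998) are contained in Theorem 4, since their condition $\eta\ge a$ implies (B) with $r=a/2$.

We next show that the theorem is sharp in two respects. Part (a) uses the tilted vertex described at the end of Section 2 of their paper.

PROPOSITION 5. (a) *For every $L>L_d$, there is a region, $(1,L,r)$-regular for some $r>0$, on which $\sup_x\Delta_n(x)=1$ for all $n$.*

(b) *There are $r,c>0$, depending only on $d$, with the following property. For every large odd $N$, some region with $C^\infty$ boundary and diameter at most $N/c$ satisfies both* (L) *and* (B)*, and has $\sup_x\Delta_n(x)>1/4$ for all $n\le cN^{2d-1}$.*

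PROOF. Let $u=(1,\dots,1)/\sqrt d$.

(a) Let $R$ be the interior of the convex hull of the origin and a ball inscribed in the cone $\Gamma=\{x;\ x\cdot u\ge L|x'|\}$. Its boundary agrees with that of $\Gamma$ near the origin and is $C^1$ elsewhere, which gives the regularity. Since $e_i\cdot u=L_d|e_i'|$, the cone meets each axis only at $0$. Hence $|z|\le C|\Pi_iz|$ on $\Gamma$, and $n$ moves from $x$ end within $C^n|x|$ of the origin. Let $x\to0$.

(b) In this proof, constants depend only on $d$. Let $v=(e_1-e_2)/\sqrt2$. In $u^\perp$, take a cubic lattice of spacing $100d$ having $v$ as an axis. Traverse a centred cubical block of $N^{d-1}$ lattice points in serpentine order, from a corner with least $v$-coordinate to the opposite corner. Prolong the two ends by segments of length $MN$, in the directions $-v$ and $v$ respectively. Smooth every bend in the same way, within distance $10$ of it, keeping the curvature below $1/2$.

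Let $R$ be the union of the open tube of radius $1$ about this curve and the two balls of radius $N$ about its endpoints, with the two junctions rounded off within distance $1$. The junctions are rotationally symmetric and asymptotically right-angled, so this can be done with curvature bounded independently of $N$. Then $\partial R$ has a tubular neighbourhood of width independent of $N$, so (L) and (B) hold with a fixed $r$.

Let $f=0$ on the first ball, junction and prolongation, and $f=1$ on the second. On the serpentine part, interpolate linearly in the arclength of the nearest point of the curve. The tube has volume $O(N^{d-1})$, so $\operatorname{Var}_\pi f\to1/4$.

Since $|\Pi_iv|\ge1/\sqrt2$ for every $i$, we may fix $M$ so large that a coordinate line passing within $N+2$ of an endpoint misses both the serpentine part and the other end of $R$. On such a line $f$ is constant. Any other coordinate line meets $R$ only in the tube. The tube lies in the slab $|x\cdot u|<1$, so this intersection lies in a segment of length $2\sqrt d$. Because of the lattice spacing, the arclength parameter varies there by $O(1)$, and $f$ varies by $O(N^{1-d})$. The tube has $\pi$-measure $O(1/N)$, so $\mathscr E(f)=O(N^{1-2d})$.

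Put $g=f-\pi(f)$. If $\sup_x\Delta_n(x)\le1/4$, then $\langle g,P^ng\rangle\le\|g\|/4\le1/8$. Since $I-P^n\le n(I-P)$, this forces $n\,\mathscr E(f)\ge1/8-o(1)$. □

We turn to the deterministic scan. The two scans have a spectral gap simultaneously [Chlebicka, Łatuszyński and Miasojedow (2023)], although their convergence times can be very different [Roberts and Rosenthal (2016)]. For uniform ergodicity, even a $C^\infty$ boundary is not enough.

PROPOSITION 6. *For every $d\ge3$, there is a region with $C^\infty$ boundary on which $\sup_x\|P_{DS}^n(x,\cdot)-\pi\|_{TV}=1$ for all $n$.*

PROOF. Read coordinate indices modulo $d$. Let $p_0=0$, and obtain $p_k$ from $p_{k-1}$ by switching coordinate $k$ between $0$ and $1$. This gives a cycle of $2d$ vertices of the unit cube. Let $\ell_k$ be the line through $p_{k-1}$ and $p_k$. Define a $C^\infty$ function $\psi$ by $\psi(0)=0$, $\psi(t)=e^{-1/t^2}$ for $t>0$, and $\psi(t)=e^{-1/|t|}$ for $t<0$.

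Choose $R$ so that its closure meets the lines $\ell_k$ only at the vertices, and so that near $p_k$ it coincides with
$$\Big\{p_k+\xi;\ \xi_{k-1}>\psi(\xi_k)+\sum_{j\ne k-1,k}\xi_j^2\Big\}.$$
To construct $R$, cut a small cap from each of these sets and round off its rim. Both $\ell_k$ and $\ell_{k+1}$ lie in the hyperplane $\xi_{k-1}=0$, so they touch the cap only at $p_k$, and the other lines miss it. Then join the caps smoothly by thin tubes avoiding the lines. This is possible because finitely many lines do not disconnect $\mathbf R^d$ when $d\ge3$.

Let $S_k(\eta)=\{p_k+\xi\in R;\ |\xi|<\eta,\ 4\xi_{k-1}\le\xi_k\}$, which is nonempty for all $\eta>0$. Start at $p_k+\xi\in S_k(\eta)$ and update coordinate $k+1$. For small $\eta$, compactness shows that the section has only a part near $p_k$ and a part near $p_{k+1}$. The first has length at most $2\sqrt{\xi_{k-1}}\le\sqrt{\xi_k}$. The second consists of the points $p_{k+1}+\zeta$ with $\zeta_j=\xi_j$ for $j\ne k+1$ and
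$$\psi(\zeta_{k+1})<b:=\xi_k-\sum_{j\ne k,k+1}\xi_j^2 .$$
The sum is at most $\xi_{k-1}^2+\xi_{k-1}\le\xi_k/2$, so $0<\xi_k/2\le b\le\xi_k$. With $\Lambda=\log(1/b)$, the second part is therefore the interval $-\Lambda^{-1}<\zeta_{k+1}<\Lambda^{-1/2}$.

Its points with $\zeta_{k+1}\ge4\xi_k$ belong to $S_{k+1}(\eta+\Lambda^{-1/2})$. The rest of the section has length at most
$$\sqrt{\xi_k}+\Lambda^{-1}+4\xi_k=o(\Lambda^{-1/2}),$$
uniformly as $\eta\to0$. So, given $\eta'>0$, for small $\eta$ the update carries every point of $S_k(\eta)$ into $S_{k+1}(\eta')$ with probability at least $1-\eta'$.

By induction, for every $n$ and $\eta'$ there is $x$ with $P_{DS}^n(x,S_{nd}(\eta'))\ge1-\eta'$. Since $\pi(S_{nd}(\eta'))\to0$ as $\eta'\to0$, the proof is complete. □

**3. Polynomial ergodicity.** We return to the random scan, and now let $R$ be $\alpha$-Hölder with $0<\alpha<1$. Put
$$s=1/\alpha,\qquad\kappa=1/(d-1),\qquad\text{so that}\qquad\gamma=\frac{1+s\kappa}{2s-2}.$$
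Constants $c,C>0$ may depend on $R$ and may change from line to line. Functions are bounded and Borel, and integrals with no indicated measure are Lebesgue integrals.

The upper bound will come from a weak Poincaré inequality, a method due to Röckner and Wang (2001) and developed for Markov chains by Andrieu, Lee, Power and Wang (2022). We first compare $\mathscr E$ with a weighted gradient, using Whitney cubes. Such cubes were applied to this sampler on convex bodies by Narayanan, Rajaraman and Srivastava (2025), and the weight $\delta^2$ appears in Kook and Vempala (2026).

LEMMA 7. *For each $f$ there is $\tilde f\in C^\infty(R)$ with*
$$\int_R\big((f-\tilde f)^2+\delta^2|\nabla\tilde f|^2\big)\le C\mathscr E(f).$$

PROOF. There is a locally finite family of axis-parallel cubes $Q_j\subseteq R$ of bounded overlap, with a subordinate smooth partition of unity $\chi_j$ on $R$ satisfying $\delta|\nabla\chi_j|\le C$ [Stein (1970), Chapter VI, Section 1]. Put $\tilde f=\sum_jf_{Q_j}\chi_j$. Since $\sum_j\chi_j=1$ and $\sum_j\nabla\chi_j=0$,
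$$(f-\tilde f)^2+\delta^2|\nabla\tilde f|^2\le C\sum_j\mathbf 1_{Q_j}(f-f_{Q_j})^2 .$$
Under a product measure, the variance is at most the sum of the expected one-coordinate conditional variances (the Efron–Stein inequality). As $P_if$ does not depend on $x_i$, it follows that $\int_{Q_j}(f-f_{Q_j})^2\le\int_{Q_j}q_f$. Sum over $j$. □

We next fix some neighbourhoods. In the chart at $p\in\partial R$, write $(y,h)$ for the point $y+(\varphi(y)+h)u$; Lebesgue measure is then $dy\,dh$. Choose a ball $Y\subseteq u^\perp$ about $p'$ and $b\in(0,1]$ so small that
$$U=\{(y,h);\ y\in Y,\ 0<h<b\}\subseteq B(p,r/2).$$
Comparison with a nearest boundary point gives $h\le\delta+L\delta^\alpha$ on $U$, so $\delta\ge ch^s$ there.

Choose a ball $V$ about $p$ with $V\cap R\subseteq U$. If $u$ is not parallel to an axis, define
$$b_i(x)=\frac{3b}4-\frac{\Pi_i(x-p)\cdot\Pi_iu}{|\Pi_iu|^2},$$
and shrink $V$ so that $b_i>0$ and $b/2<h+b_i<b$ on $V$, for all $i$. Note that $b_i(x)$ depends only on $\Pi_ix$, and that $b_i(x+au)=b_i(x)-a$.

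Fix finitely many charts whose balls $V$ cover $\partial R$. Let $W$ be a connected finite union of open balls, with closure in $R$, which contains $R\setminus\bigcup V$ and all the sets $U\cap\{h\ge b/2\}$. Fix an open axis-parallel cube $Q\subseteq W$.

LEMMA 8. *Suppose that $f$ vanishes on at least half of $Q$. Then, for each chart and $0<t\le1$,*
$$\int_Wf^2\le C\mathscr E(f),\qquad\int_{U\cap\{h>t\}}f^2\le Ct^{2-2s}\mathscr E(f).$$

PROOF. Lemma 7 and the ordinary Poincaré inequality on $W$ give a constant $m$ with $\int_W(f-m)^2\le C\mathscr E(f)$. The hypothesis then gives $m^2\le C\mathscr E(f)$. This proves the first bound, and also the same bound for $\tilde f$.

For the second bound we may assume $t<b/2$. If $G$ is smooth and vanishes near $b$, then $\int_t^bG^2=-tG(t)^2-2\int_t^bhGG'$, which gives Hardy's inequality $\int_t^bG^2\le4\int_t^bh^2G'^2$. Apply it to $\tilde f(y,\cdot)$ times a fixed cutoff equal to $1$ on $(0,b/2]$, and integrate over $y$. This yields
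$$\int_{U\cap\{h>t\}}\tilde f^2\le C\int_{U\cap\{h>t\}}h^2|\nabla\tilde f|^2+C\int_W\tilde f^2 .$$
For $h>t$ we have $h^2\le t^{2-2s}h^{2s}\le Ct^{2-2s}\delta^2$. Now use Lemma 7. □

The layer $\{h\le t\}$ omitted by Lemma 8 has volume of order $t$. The next lemma, which is the key step, shows that only a volume of order $t^{1+s\kappa}$ is really lost. We use the inequality of Loomis and Whitney (1949): if $S$ and $Z_i\subseteq e_i^\perp$ are Borel sets with $\Pi_iS\subseteq Z_i$ for all $i$, then $\lambda(S)^{d-1}\le\prod_i\lambda_{d-1}(Z_i)$.

LEMMA 9. *Suppose that $f$ vanishes on at least half of $Q$. Then, for $0<t\le1$,*
$$\lambda\{f\ge1\}\le Ct^{2-2s}\mathscr E(f)+Ct^{1+s\kappa}.$$

PROOF. Lemma 8 deals with $W$, so it suffices to work in one set $V\cap R$. Let $g_i=P_if$, extended to $\mathbf R^d$ as a function of $\Pi_ix$, with value zero on lines which miss $R$. For $y\in Y$, put
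$$E(y)=\int_0^bq_f(y,h)\,dh+\int_{b/2}^bf(y,h)^2\,dh,\qquad\ell(y)=\int_0^b\mathbf 1\{f(y,h)>1/4\}\,dh .$$
By Lemma 8, $\int_YE\le C\mathscr E(f)$.

If $u=\pm e_i$, then $g_i(y,h)$ does not depend on $h$. Integrating over $b/2<h<b$ gives $g_i^2\le CE(y)$, so $\int_0^bf(y,h)^2dh\le CE(y)$, and we are done. Assume from now on that $u$ is not parallel to an axis.

Put $w=t^s\le t$, and call $y$ *good* if $\ell(y)\le2t$ and $E(y)\le w^2/t$. If $\ell(y)>2t$, then $\ell(y)\le32\int_t^bf(y,h)^2dh$. If $\ell(y)\le2t$ and $E(y)>w^2/t$, then $\ell(y)\le2t^{2-2s}E(y)$. By Lemma 8, the part of $\{f\ge1\}$ above points which are not good thus has volume at most $Ct^{2-2s}\mathscr E(f)$. Also $\lambda\{q_f>1/16\}\le C\mathscr E(f)$. It remains to bound the volume of
$$S=\{x=(y,h)\in V\cap R;\ f(x)\ge1,\ q_f(x)\le1/16,\ y\text{ good}\}.$$

Let $\psi$ equal $0$ on $(-\infty,1/2]$, equal $1$ on $[3/4,\infty)$, and be linear in between. Then
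$$|\psi(f)-\psi(g_i)|\le4|f-g_i|\,\mathbf 1\{f>1/4\}+16(f-g_i)^2,\qquad\psi(f)\le4f^2 .$$
Define, on $V\cap R$ and on $\{b_i>0\}$ respectively,
$$F(y,h)=\int_h^b\psi(f(y,a))\,da,\qquad G_i(x)=\int_0^{b_i(x)}\psi(g_i(x+au))\,da .$$
The function $G_i$ depends only on $\Pi_ix$. For $x=(y,h)\in S$, we have $\psi(g_i(x))=1$ and $0\le F(x)\le\ell(y)\le2t$. The integral defining $G_i(x)$ ends at a height between $b/2$ and $b$, so Cauchy–Schwarz gives
$$|G_i(x)-F(x)|\le4\sqrt{\ell(y)E(y)}+16E(y)\le22w .$$

Divide $S$ into the sets $S_k=S\cap\{kw\le F<(k+1)w\}$, of which at most $3t/w$ are nonempty. Then $\Pi_iS_k$ is contained in
$$Z_{i,k}=\{z\in\Pi_iV;\ \psi(g_i(z))=1,\ |G_i(z)-kw|\le23w\}.$$
Along a line $a\mapsto z+a\Pi_iu$, the function $G_i$ is absolutely continuous, with derivative $-\psi(g_i)\le0$ almost everywhere. On $Z_{i,k}$ this derivative equals $-1$, while $G_i$ is confined to an interval of length $46w$. So the line meets $Z_{i,k}$ in a set of parameters of measure at most $46w$. By Fubini's theorem, $\lambda_{d-1}(Z_{i,k})\le Cw$.

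The Loomis–Whitney inequality now gives $\lambda(S_k)\le Cw^{1+\kappa}$. Hence $\lambda(S)\le Ctw^\kappa=Ct^{1+s\kappa}$. □

We pass from level sets to functions by Maz'ya's truncation method, which Barthe, Cattiaux and Roberto (2005) applied to weak Poincaré inequalities.

LEMMA 10. *For every $f$ and every $\tau\ge1$,*
$$\|f-f_Q\|^2\le C\tau\,\mathscr E(f)+C\tau^{-\gamma}\|f\|_\infty^2 .$$

PROOF. Subtracting a constant, which at most doubles $\|f\|_\infty$, we may assume that $0$ is a median of $f$ on $Q$. Let $g$ be $f^+$ or $f^-$, and put $g_k=\min\{(g-2^k)^+,2^k\}$ for $k\in\mathbf Z$. Each $g_k$ vanishes on at least half of $Q$. Also $\sum_k|g_k(x)-g_k(z)|\le|f(x)-f(z)|$, so $\sum_k\mathscr E(g_k)\le\mathscr E(f)$ by (1). Lemma 9, applied to $2^{-k}g_k$, gives
$$\int g^2\le16\sum_{k:\,2^{k+1}\le\|f\|_\infty}4^k\lambda\{g\ge2^{k+1}\}\le Ct^{2-2s}\mathscr E(f)+Ct^{1+s\kappa}\|f\|_\infty^2 .$$
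Choose $t$ with $t^{2-2s}=\tau$, and use $\|f-f_Q\|\le C\|f\|$. □

THEOREM 11. *Let $R\subseteq\mathbf R^d$ be an $\alpha$-Hölder region, $0<\alpha<1$, and let $\gamma$ be as in* (2). *Then the random-scan Gibbs sampler satisfies*
$$\int\Delta_n\,d\pi\le Cn^{-\gamma},\qquad n\ge1.$$
*Moreover, $\Delta_n(x)=O(n^{-\gamma}\log^2n)$ for almost every $x\in R$.*

PROOF. Suppose that a nonincreasing sequence $v_k\in[0,1]$ satisfies, with $C\ge1$,
$$v_k\le C\tau(v_k-v_{k+1})+C\tau^{-\gamma}\qquad\text{for all }\tau\ge1.\tag{5}$$
As long as $v_k>0$, the choice $\tau=(2C/v_k)^{1/\gamma}$ gives $v_k-v_{k+1}\ge cv_k^{1+1/\gamma}$. By convexity, $v_{k+1}^{-1/\gamma}-v_k^{-1/\gamma}\ge c/\gamma$. Hence $v_k=O(k^{-\gamma})$. We apply this twice.

First let $|f|\le1$ and $v_k=\operatorname{Var}_\pi(P^kf)$. Then (5) holds by Lemma 10 and $I-P^2\ge I-P$. Let $\nu$ be the uniform distribution on $Q$, and let $\phi=d\nu/d\pi$, which is bounded. By reversibility and Cauchy–Schwarz,
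$$\|\nu P^{2k}-\pi\|_{TV}=\sup_A\big|\langle P^k(\phi-1),P^k(\mathbf 1_A-\pi(A))\rangle\big|\le Ck^{-\gamma}.\tag{6}$$

Second, we split the chain as in Nummelin (1984). Updating each coordinate once shows that $P^d(x,\cdot)\ge\beta\mathbf 1_Q(x)\nu(\cdot)$ for some $\beta\in(0,1/2]$. So $Kg=P^dg-\beta g_Q\mathbf 1_Q$ defines a sub-Markov kernel. The map $g\mapsto g_Q\mathbf 1_Q$ is an orthogonal projection, so $K$ is self-adjoint and $-I/2\le K\le I$. Therefore
$$\|g\|^2-\|Kg\|^2\ge\tfrac12\langle g,(I-K)g\rangle\ge\tfrac12\big(\mathscr E(g)+\beta\pi(Q)g_Q^2\big).$$
Together with Lemma 10, this shows that $v_k=\|K^k1\|^2$ satisfies (5). Hence
$$\int K^{2k}1\,d\pi=\|K^k1\|^2\le Ck^{-\gamma}.\tag{7}$$

For $n\ge(d+1)m$, telescoping gives
$$P^n(x,\cdot)=K^mP^{n-dm}(x,\cdot)+\sum_{j<m}\beta K^j\mathbf 1_Q(x)\,\nu P^{n-d(j+1)} .$$
Thus $\Delta_n(x)\le K^m1(x)+\|\nu P^m-\pi\|_{TV}$. Taking $m=2\lfloor n/(2d+2)\rfloor$, the first assertion follows from (6) and (7).

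Consequently $\sum_jj^{-2}2^{j\gamma}\Delta_{2^j}(x)$ is integrable, and so is finite almost everywhere. As $\Delta_n(x)$ is nonincreasing in $n$, the second assertion follows. □

Finally, we show that $\gamma$ cannot be increased. For $d=2$, our example is a single tilted cusp, essentially that of Roberts and Rosenthal (1998), Proposition 12. For $d\ge3$, a cusp cut off at height $t$ has volume of order $t^{1+s(d-1)}$, much less than $t^{1+s\kappa}$. We therefore use a Cantor set of cusps, placed arithmetically so that a jump from one cusp to another hardly changes the height above the tip.

THEOREM 12. *For every $d\ge2$ and $0<\alpha<1$, there is an $\alpha$-Hölder region in $\mathbf R^d$ on which $\Delta_n(x)=n^{-\gamma+o(1)}$ for almost every $x$.*

PROOF. By Theorem 11, only the lower bound is needed. Let $u=(1,\dots,1)/\sqrt d$.

*The tips.* For $k\ge1$, put $m_k=k\cdot d!$ and $N_k=m_k^{d-1}$. The integers $1+im_k$, $1\le i\le d$, are pairwise coprime: a common prime factor of two of them cannot divide $m_k$, so it would divide a positive integer less than $d$, and hence would divide $m_k$. The product of any $d-1$ of them exceeds $N_k$. Define digit sets and scales by
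$$\mathscr D_k=\prod_{i=1}^d\big((1+im_k)\mathbf Z\cap[0,N_k]\big),\qquad\varepsilon_0=1,\quad\varepsilon_k=\frac{\varepsilon_{k-1}}{8N_k}.$$
Then
$$|\mathscr D_k|\ge\Big(\frac{m_k^{d-2}}{d+1}\Big)^d,\qquad\sum_{l>k}N_l\varepsilon_l\le\frac{\varepsilon_k}7,\qquad\log\frac1{\varepsilon_k}=(d-1)k\log k+O(k).\tag{8}$$
For a large integer $k_0$, let $A$ be the compact set of sums $\sum_{k>k_0}\varepsilon_ka^{(k)}$ with $a^{(k)}\in\mathscr D_k$. Put $\rho=\sqrt d\,\varepsilon_{k_0}$. Every $a\in A$ has $|a|\le\rho$ and $a\cdot u\ge0$.

Write $\operatorname{osc}_i(v)=\max_{j,l\ne i}|v_j-v_l|$. This is unchanged by adding a multiple of $u$ to $v$. Suppose that the digits of $\Pi_ia$ and $\Pi_i\tilde a$ first differ at level $k$, where $a,\tilde a\in A$. The $d-1$ digit differences at that level cannot all be equal, since their common value would be a nonzero multiple of $\prod_{j\ne i}(1+jm_k)>N_k$. So (8) gives
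$$\operatorname{osc}_i(a-\tilde a)\ge\varepsilon_k/2,\qquad|\Pi_i(a-\tilde a)|_\infty\le\varepsilon_{k-1}.\tag{9}$$
Since $\varepsilon_{k-1}=\varepsilon_k^{1-o(1)}$, for each $\sigma\in(1,s)$ there is $C_\sigma$, independent of $k_0$, such that
$$|\Pi_i(a-\tilde a)|_\infty\le C_\sigma\operatorname{osc}_i(a-\tilde a)^{\sigma/s},\qquad a,\tilde a\in A.\tag{10}$$

*The region.* Put
$$\varphi(y)=\min_{a\in A}\{a\cdot u+|y-a'|^\alpha\},\qquad R=\{x;\ |x'|<2\rho,\ \varphi(x')<x\cdot u<1\}.$$
For large $k_0$ we have $0\le\varphi<1/2$ on $\{|y|\le2\rho\}$, so $R$ is connected. The function $\varphi$ is $\alpha$-Hölder, which provides charts along the bottom of $R$. Near the side, the top and the upper rim, $R$ is a convex cylinder.

Near a point $p$ of the lower rim, $R$ is the set where $\min\{2\rho-|x'|,\ x\cdot u-\varphi(x')\}$ is positive. This function is Lipschitz near $p$, because $|p'-a'|\ge\rho$ for all $a\in A$. For small $\theta>0$, it increases in the direction $u-\theta p'$ at a rate bounded away from zero. So the boundary is a Lipschitz graph there too. By compactness, $R$ is $\alpha$-Hölder.

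*Moves change the height slowly.* Every $x\in R$ has at least one representation
$$x=a+\eta u+\xi,\qquad a\in A,\quad0<\eta<1,\quad\xi\in u^\perp,\quad|\xi|<\eta^s .$$
Let $H(x)$ be the infimum of $\eta$ over all such representations. The sets $\{H<t\}$ are open.

Take a representation of $x$ with $\eta\le\rho$. Let $z\in R$ satisfy $\Pi_iz=\Pi_ix$, and let $z=\tilde a+\tilde\eta u+\tilde\xi$ be any representation. Put $M=\max(\eta,\tilde\eta)$. A coordinate line meets the cylinder $\{|x'|<2\rho\}$ in a segment of length at most $6\rho$. Hence $\tilde\eta\le z\cdot u\le x\cdot u+6\rho$, and $M\le8\rho$. Now
$$\Pi_i(a-\tilde a)=(\tilde\eta-\eta)\Pi_iu+\Pi_i(\tilde\xi-\xi).$$
This first gives $\operatorname{osc}_i(a-\tilde a)\le4M^s$. Then, by (10), it gives
$$|\tilde\eta-\eta|\le C_\sigma M^\sigma,$$
with a new $C_\sigma$ which is still independent of $k_0$.

Using one value of $\sigma$, fix $k_0$ so large that this forces $|\tilde\eta-\eta|\le M/2$, that is, $M\le2\min(\eta,\tilde\eta)$. The case $z=x$ shows that $H>0$ throughout $R$. Letting $\eta\downarrow H(x)$ shows that, for every $\sigma\in(1,s)$,
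$$|H(z)-H(x)|\le C_\sigma(2H(x))^\sigma\qquad\text{if }H(x)<\rho\text{ and }\Pi_iz=\Pi_ix .$$
So, for small $t$, at least $c_\sigma t^{1-\sigma}$ moves are needed to pass between $\{H<t\}$ and $\{H\ge2t\}$.

*The volume near the tips.* For small $t$, let $k$ be least with $\varepsilon_k\le t^s$, so that $\varepsilon_k=t^{s+o(1)}$. By (8), at least $\varepsilon_k^{-d(d-2)/(d-1)+o(1)}$ points $a\in A$ have all their digits beyond level $k$ equal to zero. Two of these points differ in some coordinate $j$. Applying (9) with any $i\ne j$ shows that their projections $a'$ are at least $\varepsilon_k/4$ apart. The cylinders
$$\{a+\eta u+\xi;\ t/2<\eta<t,\ \xi\in u^\perp,\ |\xi|<2^{-s}\varepsilon_k/8\}$$
are therefore disjoint, and they lie in $R\cap\{H<t\}$. Since $d-1-d(d-2)/(d-1)=\kappa$, we obtain
$$\pi\{H<t\}\ge t^{1+s\kappa+o(1)}.\tag{11}$$

*The lower bound.* We use the bound of Carne (1985): if $\langle\mathbf 1_S,P^j\mathbf 1_T\rangle=0$ for all $j<\ell$, then
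$$\langle\mathbf 1_S,P^n\mathbf 1_T\rangle\le2e^{-\ell^2/(2n)} .$$
It holds for any reversible kernel. Indeed, $P^n$ is the expectation of the Chebyshev polynomial in $P$ whose degree is the distance from the origin of an $n$-step simple random walk, and each of these polynomials has operator norm at most $1$.

Fix $\vartheta>1/(2s-2)$, and choose $\sigma\in(1,s)$ with $\vartheta(2\sigma-2)>1$. Put $T_n=\{H<n^{-\vartheta}\}$ and $S_n=\{H\ge2n^{-\vartheta}\}$. For large $n$, Carne's bound gives
$$\langle\mathbf 1_{S_n},P^n\mathbf 1_{T_n}\rangle\le2\exp\{-c_\sigma^2\,n^{\vartheta(2\sigma-2)-1}/2\}.$$
By (11), the series $\sum_n\mathbf 1_{S_n}(x)P^n(x,T_n)/\pi(T_n)$ is integrable, so its terms tend to zero for almost every $x$. Since $H>0$, each $x$ belongs to $S_n$ for all large $n$. Thus, for almost every $x$ and all large $n$,
$$\Delta_n(x)\ge\pi(T_n)-P^n(x,T_n)\ge\tfrac12\pi(T_n)\ge n^{-\vartheta(1+s\kappa)-o(1)} .$$
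Letting $\vartheta$ decrease to $1/(2s-2)$ along a sequence completes the proof. □

## REFERENCES

ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.

arXiv:2612.42881. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. Preprint.

BARTHE, F., CATTIAUX, P. and ROBERTO, C. (2005). Concentration for independent random variables with heavy tails. *Appl. Math. Res. Express* **2005** 39–60.

BÉLISLE, C. (1997). Slow convergence of the Gibbs sampler. Technical Report 172, Dept. Statistics, Univ. British Columbia.

CARNE, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* **109** 399–405.

CHLEBICKA, I., ŁATUSZYŃSKI, K. and MIASOJEDOW, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

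DIACONIS, P., LEBEAU, G. and MICHEL, L. (2012). Gibbs/Metropolis algorithms on a convex polytope. *Math. Z.* **272** 109–129.

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** 36–61.

JARNER, S. F. and ROBERTS, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.* **34** 781–815.

KOOK, Y. and VEMPALA, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

LADDHA, A. and VEMPALA, S. S. (2023). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Discrete Comput. Geom.* **70** 406–425.

LOOMIS, L. H. and WHITNEY, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55** 961–962.

NARAYANAN, H., RAJARAMAN, A. and SRIVASTAVA, P. (2025). Sampling from convex sets with a cold start using multiscale decompositions. *Probab. Theory Related Fields* **191** 1169–1232.

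NARAYANAN, H. and SRIVASTAVA, P. (2022). On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.* **31** 320–332.

NUMMELIN, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge Univ. Press.

ROBERTS, G. O. and ROSENTHAL, J. S. (1998). On convergence rates of Gibbs samplers for uniform distributions. *Ann. Appl. Probab.* **8** 1291–1302.

ROBERTS, G. O. and ROSENTHAL, J. S. (2016). Surprising convergence properties of some simple Gibbs samplers under various scans. *Internat. J. Statist. Probab.* **5**, no. 1.

RÖCKNER, M. and WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.
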